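# Convex Polynomial Relaxations for MAP Estimation: a Sharp, Dimension-Free Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations for Maximum A Posteriori (MAP) estimation in a Markov Random Field (MRF) come in two kinds. One keeps the original variables and replaces the objective by a concave function. The other linearizes the objective in a lifted space and enlarges the feasible set. With quadratic objectives, the first kind is never tighter than a semidefinite relaxation. We determine its power when the objective is a polynomial of degree $d$.

We prove that every MRF of bounded clique size has a concave reparameterization of degree $d$ whose maximum exceeds the MAP value by $O(1/d^2)$ times the modularity norm. The constant does not depend on the graph, the number of nodes or the number of labels. The rate is optimal, already for binary pairwise MRFs of bounded degree. In contrast, the Lasserre hierarchy keeps a constant relative gap for linearly many levels, and an explicit quartic can beat all of those levels.

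We also identify the source of this advantage. If concavity must have a sum-of-squares certificate, the two kinds of relaxation simulate each other up to the same $O(1/d^2)$ error. Without a certificate the best bound is NP-hard to compute for large constant $d$.

# Chapter 1. Introduction

Many labeling problems in vision and learning ask for the most probable configuration of an MRF. This is NP-hard, and a standard approach is to solve a convex relaxation. Cour [1] sorted the known relaxations by what they convexify:

1. the **objective**, keeping one variable per node and label (CQP [2], L2QP [3], spectral relaxation [4]);
2. the **domain**, after adding variables for products (LP, SOCP, SDP).

He asked whether the first strategy can have an advantage on hard instances, and whether some general principle leads to tighter relaxations.

Earlier work favors the second strategy. The LP dominates CQP [5]. For binary variables, optimizing the diagonal shift of Hammer and Rubin [6] gives exactly the SDP bound [7, 8]. The additive bounds for CQP in [1, 2] are a fixed fraction of the total interaction strength. Higher-order objectives have been convexified by adding variables [9], by quadratic shifts [10], by polynomial underestimators [11] and by polynomial multipliers [12]. To our knowledge, none of these methods has a gap known to tend to zero uniformly in the number of nodes $n$.

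The second strategy has a convergent hierarchy [13], but its error bounds depend on the ratio of the level to $n$ [14]. A constant gap survives $\Omega(n)$ levels [15, 16], and there are corresponding size lower bounds for arbitrary semidefinite lifts [17, 18].

We study the hierarchy that belongs to the first strategy. Let $\epsilon^*$ be the MAP value. Let $\epsilon^*_d$ be the best upper bound given by a concave polynomial of degree $d$ that agrees with the energy on every labeling. Let $M$ be the modularity norm of [1], extended below to all label sets and cliques. For cliques of size at most $c$ we prove the following.

- **Upper bound.** Every MRF satisfies $\epsilon^*_d-\epsilon^*\le Cc^4M/d^2$ for $d\ge2c$ (Theorem 4.2.1).
- **Tightness.** For every $d$, some binary pairwise MRF has $\epsilon^*_d-\epsilon^*\ge10^{-6}M/d^2$ (Theorem 5.1.1).
- **Equivalence.** With certified concavity, objectives of fixed degree match any level of the Lasserre hierarchy up to $Cc^4M/d^2$. Conversely, the Lasserre hierarchy matches them (Theorem 6.1.1).
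- **Separation.** Without certificates, degree 4 already beats $\Omega(n)$ Lasserre levels (Theorem 6.2.1).

These results concern the strength of relaxations and do not give a polynomial-time approximation scheme. The construction is explicit once a valid upper bound on $\epsilon^*$ is supplied. Computing $\epsilon^*_d$ for large constant $d$ is NP-hard, by our upper bound and the inapproximability of Max-Cut [19]. This is in line with the hardness of testing convexity on a box [20] and with the existence of convex forms that are not sums of squares [21].

# Chapter 2. Markov random fields

There are $n$ nodes and $k$ labels. As in [1], let
$$\Omega_s=\Big\{x\in\mathbb R_+^{nk}:\ \sum_a x_{ia}=1\ \ \forall i\Big\},\qquad \Omega_d=\Omega_s\cap\{0,1\}^{nk}.$$
We identify $\Omega_d$ with the set of labelings and write $x_i=(x_{ia})_a$. For a labeling $z$ of a set $S$ of nodes, put $x_z=\prod_{i\in S}x_{iz_i}$. The energy is
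$$\epsilon(x)=\sum_{i,a}\theta_{ia}x_{ia}+\sum_S\sum_{z\in[k]^S}\theta_S(z)\,x_z ,$$
where $S$ ranges over cliques with $2\le|S|\le c$.

## 2.1 MAP inference

The MAP value is $\epsilon^*=\max_{\Omega_d}\epsilon$. For $x\in\Omega_s$, the number $\epsilon(x)$ is the expected energy when the labels are drawn independently from the $x_i$. Hence $\max_{\Omega_s}\epsilon=\epsilon^*$ as well [1, Proposition 6.1.1].

## 2.2 The modularity norm

**Definition 2.2.1 (modularity norm).** Let $\omega_S$ be the least value of $\max(\theta_S-g)-\min(\theta_S-g)$ over functions of the form $g(z)=\sum_{i\in S}g_i(z_i)$. Set $M=\sum_S\omega_S$.

This norm ignores unary terms and is unchanged by message-passing reparameterizations. For a binary edge, $\omega_S=\frac12|\theta_{00}+\theta_{11}-\theta_{01}-\theta_{10}|$. This recovers the norm in [1, Section 8.3] up to a constant factor.

# Chapter 3. Preliminaries

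Throughout, $C$ denotes an absolute constant whose value may change. Dots denote derivatives along a straight line.

## 3.1 Convexifying the objective

**Definition 3.1.1 (concave reparameterization).** A *concave reparameterization* of $\epsilon$ is a polynomial $P$ that is concave on $\Omega_s$ and equals $\epsilon$ on $\Omega_d$. We set
$$\epsilon^*_d=\inf\Big\{\max_{\Omega_s}P:\ P\text{ is a concave reparameterization of degree}\le d\Big\}.$$

Each $P$ defines a convex program in the original $nk$ variables, and $\epsilon^*_d\ge\epsilon^*$. The CQP objective is an example with $d=2$.

## 3.2 Convexifying the domain

Let $r\ge c$. A level-$r$ *pseudo-expectation* is a linear functional $\tilde E$ on the functions $\Omega_d\to\mathbb R$ of degree at most $2r$, with $\tilde E1=1$ and $\tilde Ep^2\ge0$ whenever $\deg p\le r$. The Lasserre bound is $\epsilon^*_{LAS(r)}=\max\tilde E\epsilon$. Its first few levels already dominate the LP, SOCP and SDP relaxations.

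We use the standard dual form: if $t>\epsilon^*_{LAS(r)}$, then on $\Omega_d$ the function $t-\epsilon$ is a sum of squares of polynomials of degree at most $r$.

## 3.3 Tools from approximation theory

We use three classical facts.

- **Jackson's theorem** [22]. Suppose a $2\pi$-periodic function of two variables has both pure derivatives of order 8 bounded by $B$. Then it is uniformly within $CB/\nu^8$ of a trigonometric polynomial of degree at most $\nu$ in each variable.
- **Markov's inequality** [22]. If $p$ has degree $\nu$ and its values on $[0,T]$ lie in an interval of length $B$, then $|p'|\le\nu^2B/T$ on $[0,T]$.
- **Handelman's theorem** [23]. A polynomial that is strictly positive on $[0,1]^2$ is a nonnegative combination of products of the factors $u,\,1-u,\,v,\,1-v$.

# Chapter 4. Polynomial relaxations to the MAP

We combine two functions of $x$. The first, $u\ge0$, measures how far the energy is below an upper bound $t$. The second, $v\ge0$, measures how fractional $x$ is. We arrange that $u-v$ and $-u-v$ are convex.

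The function $t-(u-v)_+$ is then concave, exact on labelings and at most $t$. It remains to replace the hinge by a polynomial. Approximating it as a function of $u-v$ alone would cost order $1/d$. We instead smooth it over a width proportional to $u+v$. The only singularity is then at the corner $u=v=0$, where polynomials have resolution $1/d^2$.

## 4.1 A convex polynomial in two variables

**Proposition 4.1.1 (polynomial hinge).** *For every $D\ge1$ there is a polynomial $G(u,v)$ of degree at most $D$ such that, on $[0,1]^2$:*

1. *$G(u,0)=u$;*
2. *$G$ is convex and $-G_v\ge|G_u|$;*
3. *$G\ge-C/D^2$.*

*Moreover, $-G_v+G_u$, $-G_v-G_u$ and the Hessian form $\nabla^2G[\dot u,\dot v]$ are sums of terms of the form*
$$(\text{a product of factors }u,\,1-u,\,v,\,1-v)\times(\text{the square of a polynomial in }u,v,\dot u,\dot v).\tag{4.1.1}$$

*Proof.* We work on $[0,T]^2$ with $T\ge1$ and rescale at the end. Put $\rho=1+u+v$ and $y=v/\rho\in[0,1]$.

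**Step 1: a smooth solution with slack.** Fix two $C^\infty$ functions on $[0,1]$:

- $\chi$, with $\chi(0)=1$, $\chi''>0$ on $[0,\frac12)$ and $\chi=0$ on $[\frac12,1]$;
- $g(y)=y^2g_2(y)$, with $g_2$ smooth and positive, and $g(y)=1+1/y$ on $[\frac14,1]$.

For a small constant $\eta>0$, let
$$G_0=\rho\,\chi(y)-1+\eta\,g(y)/\rho .$$
Then $G_0(u,0)=u$ and $G_0\ge-1$.

The derivatives of $G_0$ in the directions $(-1,1)$ and $(1,1)$ are
$$\chi'+\frac{\eta g'}{\rho^2}\qquad\text{and}\qquad 2\chi+(1-2y)\chi'+\frac{\eta\,((1-2y)g'-2g)}{\rho^2}.$$
In both, the part involving $\chi$ is nonpositive, and it is strictly negative on $[0,\frac14]$. This follows from strict convexity and $\chi(\frac12)=0$. On $[\frac14,1]$ the coefficients of $\eta/\rho^2$ are $-y^{-2}$ and $-y^{-2}-2$. Since $\rho\ge1$, for small $\eta$ there is a constant $\kappa>0$ with
$$\partial_vG_0\pm\partial_uG_0\le-\kappa\rho^{-2}.\tag{4.1.2}$$

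Put $\xi=\dot v-y\dot\rho$. The second derivative of a function $\rho^j\psi(y)$ along a line is
$$\rho^{j-2}\big[\psi''\xi^2+2(j-1)\psi'\xi\dot\rho+j(j-1)\psi\dot\rho^2\big].$$
Therefore
$$\rho^3\ddot G_0\ \ge\ (\chi''+\eta g'')\,\xi^2-4\eta\,\frac{g'}{y}\,\xi\,(y\dot\rho)+2\eta g_2\,(y\dot\rho)^2 .$$
This quadratic form in $(\xi,y\dot\rho)$ has continuous coefficients on $[0,1]$. It is positive definite exactly when $\chi''+\eta(g''-2g'^2/g)>0$. On $[0,\frac14]$ this holds for small $\eta$. On $[\frac14,1]$ it holds because $g''-2g'^2/g=2/(y^2(1+y))$. Fixing $\eta$ and decreasing $\kappa$, we get
$$\ddot G_0\ge\kappa\rho^{-3}(\dot v^2+y^2\dot\rho^2).\tag{4.1.3}$$

Write $\chi(y)=1+\chi'(0)y+y^2\chi_2(y)$ with $\chi_2$ smooth. Then
$$G_0=u+(1+\chi'(0))v+v^2H,\qquad H=\chi_2(y)/\rho+\eta g_2(y)/\rho^3 .$$
Every derivative of $H$ of order $j\le8$ is $O(\rho^{-1-j})$.

**Step 2: weighted approximation of $H$.** Let $\nu\ge\sqrt T$ be an integer, and put $\lambda=\nu/\sqrt T$ and $F=\rho^5H$. Substitute $u=T\sin^2(\alpha/2)$ and $v=T\sin^2(\beta/2)$. The first derivative of $u$ in $\alpha$ is at most $\sqrt{T\rho}$ in absolute value, and the higher ones are at most $T$.

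Consider a term of $\partial_\alpha^8F$ that has $j$ derivatives of $u$ as factors, $p$ of them of first order. Then $j-p/2\le4$. Since $\rho\le3T$, the term is at most
$$C\rho^{4-j}(T\rho)^{p/2}T^{j-p}=C\rho^4(T/\rho)^{j-p/2}\le CT^4 .$$
The same holds in $\beta$. Apply Jackson's theorem and take the part that is even in both angles. This gives a polynomial $F_\nu(u,v)$ of degree at most $2\nu$ with $|F-F_\nu|\le C\lambda^{-8}$. In particular $|F_\nu|\le C\rho^4$.

Next we make the approximant divisible by $\rho^5$. Let $K$ be the polynomial of degree $\nu-1$ defined by
$$K(2T\sin^2\varphi)=\sin^2(\nu\varphi)/\sin^2\varphi .$$
On the square, $0\le\rho\,K(u+v)\le\nu^2+2T\le3\nu^2$. Also $K(-1)=2T\sinh^2(\nu\varphi_0)$, where $\sinh^2\varphi_0=1/(2T)$ and hence $\varphi_0\ge1/(2\sqrt T)$. So $J=(K(u+v)/K(-1))^4$ satisfies
$$0\le J\le\Big(\frac{3\lambda^2}{2\rho\sinh^2(\lambda/2)}\Big)^4\le C\rho^{-4}\lambda^{-8}.$$
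The polynomial $1-J$ is divisible by $\rho$. Thus $Q_\nu=F_\nu\,((1-J)/\rho)^5$ is a polynomial of degree $O(\nu)$, and $|F-\rho^5Q_\nu|\le C\lambda^{-8}$.

By Markov's inequality, the derivatives of order at most 2 of $\rho^5(Q_{2\nu}-Q_\nu)$ are bounded by $C\lambda^{-4}$. Summing over $\nu,2\nu,4\nu,\dots$ gives the same bound for $F-\rho^5Q_\nu$. By the product rule, $E=Q_\nu-H$ and its derivatives of order at most 2 are bounded by $C\lambda^{-4}\rho^{-5}$.

**Step 3: the polynomial.** Let
$$G_1=u+(1+\chi'(0))v+v^2Q_\nu=G_0+v^2E .$$
The error $v^2E$ and its gradient are $O(\lambda^{-4}\rho^{-3})$. Since $v=y\rho$, its second derivative obeys
$$|2E\dot v^2+4v\dot v\dot E+v^2\ddot E|\le C\lambda^{-4}\rho^{-3}(\dot v^2+y^2\dot\rho^2).$$
Take $\nu=\lceil\lambda_0\sqrt T\rceil$ with $\lambda_0$ a large absolute constant. Then $G_1\ge-2$, and $G_1$ satisfies (4.1.2) and (4.1.3) with $\kappa/2$. Its degree is at most $C_1\sqrt T$ for an absolute constant $C_1$.

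If $D\ge C_1$, set $T=(D/C_1)^2$ and $G(u,v)=G_1(Tu,Tv)/T$. This proves properties 1–3. If $D<C_1$, the polynomial $G=u-v$ satisfies the whole proposition.

**Step 4: the representation (4.1.1).** The polynomials $-G_v\pm G_u$ are strictly positive, so Handelman's theorem applies to them.

The Hessian is a quadratic form in $(\xi_1,\xi_2)=(\dot v,\ v(\dot u+\dot v))$ with a polynomial coefficient matrix $\Sigma$. By (4.1.3) and continuity, $\Sigma\succeq4\mu I$ on the square for some $\mu>0$. Choose a polynomial matrix $B$ close to $(\Sigma-3\mu I)^{1/2}$, so that $R=\Sigma-BB^{\mathsf T}$ is within $\mu/2$ of $3\mu I$ in each entry. The form of $R$ is
$$\tfrac12(\mu+R_{12})(\xi_1+\xi_2)^2+\tfrac12(\mu-R_{12})(\xi_1-\xi_2)^2+(R_{11}-\mu)\xi_1^2+(R_{22}-\mu)\xi_2^2 .$$
All four coefficients are strictly positive, and Handelman's theorem applies again. □

## 4.2 The additive bound

**Theorem 4.2.1 (dimension-free additive bound).** *Let $d\ge2c$ and $t\ge\epsilon^*$. There is a concave reparameterization $P$ of degree at most $d$ with $\max_{\Omega_s}P\le t+Cc^4M/d^2$. In particular,*
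$$\boxed{\ \epsilon^*\le\epsilon^*_d\le\epsilon^*+Cc^4\,\frac{M}{d^2}\ }$$

*Proof.* If $M=0$ the energy is affine on $\Omega_s$, so assume $M>0$. Move the separable parts of the potentials into the unary terms and subtract a constant. We may then assume
$$0\le\theta_S\le\omega_S,\qquad\max_a\theta_{ia}=0 .$$
Now $\epsilon^*\le M$, so we may also assume $t\le M$. Put $w_i=\sum_{S\ni i}\omega_S$, so that $\sum_iw_i\le cM$.

**Step 1: clipping the unary terms.** Let $\ell(x)=\sum_{i,a}(-\theta_{ia}-w_i)_+\,x_{ia}$ and $\epsilon'=\epsilon+\ell$. The unary coefficients $\theta'_{ia}$ of $\epsilon'$ lie in $[-w_i,0]$.

Let $\pi$ replace each label with $\theta_{ia}<-w_i$ by a fixed label of the same node whose unary coefficient is 0. For a labeling $z$, let $n_S(z)$ count the labels replaced in $S$. Then
$$\epsilon(\pi z)-\epsilon'(z)=\sum_S\big[\omega_S\,n_S(z)+\theta_S(\pi z)-\theta_S(z)\big].\tag{4.2.1}$$
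Each bracket is nonnegative. So $\epsilon'\le t$ on $\Omega_d$, and therefore on $\Omega_s$.

**Step 2: the two functions.** Define
$$f=\sum_{i,a}\theta'_{ia}x_{ia}+\sum_{S,z}\theta_S(z)\,x_z^2,\qquad u=t-f,\qquad v=2c\sum_iw_i\,(1-\|x_i\|^2).$$
Squaring the monomials reverses the change of variables used in L2QP. It is what removes the dependence on $k$.

On $\Omega_d$ we have $f=\epsilon'$ and $v=0$. On $\Omega_s$ we have $-cM\le f\le\epsilon'$. Hence $u,v\in[0,N]$ with $N=2c^2M$.

Differentiate in a direction $h$, and put $\psi_{z,i}=h_{iz_i}\prod_{j\in S\setminus i}x_{jz_j}$. The second derivative of $x_z^2$ is
$$B_z=4\Big(\sum_i\psi_{z,i}\Big)^2-2\sum_i\psi_{z,i}^2 .$$
With $A_z=4c\sum_i\psi_{z,i}^2$, both $A_z+B_z$ and $A_z-B_z$ are positive semidefinite quadratic forms in the $\psi_{z,i}$. Also $\sum_z\psi_{z,i}^2=\|h_i\|^2\prod_{j\in S\setminus i}\|x_j\|^2$ and $-\ddot v=4c\sum_iw_i\|h_i\|^2$. Therefore
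$$\begin{aligned}-\ddot v\mp\ddot u={}&\sum_{S,z}\Big[\theta_S(z)(A_z\pm B_z)+(\omega_S-\theta_S(z))A_z\Big]\\&+4c\sum_S\omega_S\sum_{i\in S}\|h_i\|^2\Big(1-\prod_{j\in S\setminus i}\|x_j\|^2\Big)\ \ge\ 0 .\end{aligned}\tag{4.2.2}$$

**Step 3: the reparameterization.** Take $G$ from Proposition 4.1.1 with $D=\lfloor d/(2c)\rfloor$, and let
$$P=t-N\,G(u/N,\,v/N)-\ell .\tag{4.2.3}$$
Its degree is at most $2cD\le d$. On $\Omega_d$ it equals $t-u-\ell=\epsilon$. On $\Omega_s$ it is at most $t+CN/D^2\le t+Cc^4M/d^2$. Finally, the chain rule gives
$$-\ddot P=\tfrac1N\nabla^2G[\dot u,\dot v]+\tfrac12(-G_v+G_u)(-\ddot v+\ddot u)+\tfrac12(-G_v-G_u)(-\ddot v-\ddot u).\tag{4.2.4}$$
Each factor is nonnegative, so $P$ is concave. □

The polynomial $G$ does not depend on the instance. Evaluating (4.2.3) costs as much as evaluating the energy, up to a constant factor, plus $O(d^2)$ operations.

## 4.3 Consequence for the marginal polytope

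The theorem has a dual form that mentions neither an energy nor a bound $t$.

**Proposition 4.3.1 (convex polynomials characterize marginals).** *Let $d\ge2c$, and let $L$ be a linear functional on polynomials of degree at most $d$ such that:*

- *$L(1)=1$;*
- *$L(Q)=0$ whenever $Q$ vanishes on $\Omega_d$;*
- *$L(Q)\ge0$ whenever $Q$ is convex and nonnegative on $\Omega_s$.*

*Then there is a probability distribution $p$ on $\Omega_d$ such that, for every set $S$ of at most $c$ nodes,*
$$\sum_{z\in[k]^S}|L(x_z)-E_p[x_z]|\le Cc^4/d^2 .$$

*Proof.* Consider energies with $\sum_{1\le|S|\le c}\|\theta_S\|_\infty\le1$. They have $M\le2$. With $P$ from the theorem for $t=\epsilon^*$,
$$L(\epsilon)=L(P)\le\max_{\Omega_s}P\le\epsilon^*+Cc^4/d^2 .$$
So $\max_\theta\min_p\,(L(\epsilon)-E_p\epsilon)\le Cc^4/d^2$. Exchange the maximum and the minimum. For fixed $p$, the maximum over $\theta$ is the largest of the sums in the statement. □

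# Chapter 5. Tightness of the additive bound

Here $k=2$, and we describe each node by one coordinate in $[0,1]$.

## 5.1 A matching lower bound

**Theorem 5.1.1 (the rate $1/d^2$ is optimal).** *For every $d\ge2$ there is a binary pairwise MRF, on a graph of maximum degree at most 20, with $M>0$ and $\epsilon^*_d\ge\epsilon^*+10^{-6}M/d^2$.*

The MRF is a long chain that must contain a defect somewhere. Making any one block of the chain fractional hides the defect from polynomials of degree $d$. A good relaxation then yields a low-degree polynomial that behaves like OR, and we finish with the argument of Nisan and Szegedy [24].

*Proof.* **Step 1: the instance.** Take a 4-regular graph of girth greater than $d$ [25], with $m$ edges and $m/2$ vertices. Let $A$ be its edge–vertex incidence matrix over $\mathbb F_2$. Any $d$ rows of $A$ are linearly independent. Since $2^{m/2}\sum_{j\le m/10}\binom mj<2^m$, some $e\in\mathbb F_2^m$ is at Hamming distance at least $m/10$ from $\operatorname{Im}A$.

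Let $L=400d^2$. Layer $l\in\{1,\dots,2L\}$ has variables $s_l\in\{0,1\}^{m/2}$ and $y_l,\alpha_l,\beta_l\in\{0,1\}^m$. The words $y_0=0$ and $y_{2L}=e$ are constants. Put $\epsilon=-q$, where
$$q=\sum_{l=1}^{2L}\ \sum_{\text{edges }j=\{a,b\}}\big(y_{l-1,j}+y_{l,j}+s_{l,a}+s_{l,b}-2\alpha_{l,j}-2\beta_{l,j}\big)^2 .$$
Each square is at most 16. It is at least 1 if its first four bits have odd sum, and otherwise it vanishes for a suitable choice of $\alpha_{l,j},\beta_{l,j}$.

If all squares belonging to the edge $j$ vanish, then $e_j=(A\sum_ls_l)_j$. Hence $\epsilon^*\le-m/10$. Each square contributes at most 26 to the modularity norm, so $M\le52Lm$. Each variable lies in at most four squares, which gives the bound on the degree.

**Step 2: fractional points.** For $p\in\mathbb F_2^m$, let $\phi(p,s)$ be the following labeling of one layer. Its vertex word is $s$ and its edge word is $p+As$. Its bits $\alpha,\beta$ are chosen by a fixed rule so that its squares vanish when the previous edge word is $p$. Each coordinate of $\phi(p,s)$ depends only on $s$ and at most one bit of $p$.

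Group the layers into $L$ blocks of two. Given words $p_0=0,p_1,\dots,p_L=e$ and vertex words $\sigma_i,\sigma'_i$, label block $i$ by
$$\big(\phi(p_{i-1},\sigma_i),\ \phi(p_i+A\sigma'_i,\sigma'_i)\big).$$
The block ends with the edge word $p_i$. Call it *consistent* if $p_{i-1}+p_i=A(\sigma_i+\sigma'_i)$. A consistent block contributes 0 to $q$, and any block contributes at most $16m$.

For $T\subseteq[L]$, let $X_T$ be the average of this labeling over uniform $\sigma_i,\sigma'_i$ for $i\in T$, with everything else fixed. For $l\in[L]$, let $\mu_l$ be the following distribution. All $\sigma_i,\sigma'_i$ are independent and uniform, and the $p_i$ are the unique words that make every block other than $l$ consistent.

**Step 3: indistinguishability.** Let $w$ be a monomial of degree at most $d$. Let $I$ be the set of blocks outside $T$ that contain a variable of $w$. We claim that
$$E_{\mu_l}\,w(X_T)\ \text{ is the same for all }l\notin I.\tag{5.1.1}$$
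There is a set $J$ of at most $d$ edges such that $w(X_T)$ is a function of the pairs $(\sigma_i,\sigma'_i)_{i\in I}$ and of the increments $\delta_i=(p_{i-1}+p_i)_J$, $i\in[L]$. The row submatrix $A_J$ is surjective. So under $\mu_l$ the increments are uniform subject to $\sum_i\delta_i=e_J$. Given the increments, the pairs with $i\in I$ are independent and uniform subject to $A_J(\sigma_i+\sigma'_i)=\delta_i$. This description does not involve $l$, which proves the claim.

**Step 4: a polynomial in $T$.** Let $P$ be a concave reparameterization of degree at most $d$, and write $Q=-P=\sum_wc_ww$. Since $d<L$, each monomial $w$ misses some block $l(w)$. Define
$$\Phi(T)=\sum_wc_w\,E_{\mu_{l(w)}}\,w(X_T).$$
Each term depends on the membership in $T$ of at most $d$ blocks. So $\Phi$ has degree at most $d$ as a function on $\{0,1\}^L$.

First, $\Phi(\emptyset)=0$. Indeed, $X_\emptyset$ is a labeling, so by (5.1.1) the value $\Phi(\emptyset)$ depends only on the multilinear reduction of $Q$. We may therefore replace $Q$ by $q$. Each square in $q$ involves at most two blocks, and it vanishes under $\mu_l$ for any other block $l$.

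Now let $T\ne\emptyset$ and pick $l\in T$. By (5.1.1), $\Phi(T)=E_{\mu_l}Q(X_T)$. We also obtain $X_T$ by adding one common uniform word to $\sigma_i$ and $\sigma'_i$, for each $i\in T$, and averaging. This operation preserves consistency. So $X_T$ is an average of labelings with $q\le16m$, and convexity of $Q$ gives
$$\min Q\le\Phi(T)\le16m\qquad(T\ne\emptyset).$$

**Step 5: conclusion.** Suppose $\min Q\ge m/20$. The average of $\Phi(T)$ over $|T|=j$ is a polynomial $\varphi(j)$ of degree at most $d$. It satisfies $\varphi(0)=0$, and $m/20\le\varphi(j)\le16m$ for $j=1,\dots,L$.

Let $\kappa=\max_{[0,L]}|\varphi'|$, so that $\kappa\ge m/20$. The values of $\varphi$ on $[0,L]$ lie in an interval of length $16m+\kappa$. Markov's inequality gives $\kappa\le(16m+\kappa)/400$, so $\kappa<m/20$. This is a contradiction.

Therefore $\max P>-m/20\ge\epsilon^*+m/20$. Finally, $m/20\ge M/(416000\,d^2)$. □

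## 5.2 Dependence on the unary terms

The bound in Theorem 4.2.1 ignores the unary terms, but the polynomial must depend on them.

**Proposition 5.2.1.** *For every $d$ there is a binary pairwise MRF with the following property. For each concave reparameterization $P$ of degree at most $d$, some affine function $\ell$ satisfies*
$$\max_{\Omega_s}(P+\ell)\ge\max_{\Omega_d}(\epsilon+\ell)+M/520 .$$

*Proof.* Use a single block of the construction above and make $y_2$ a variable. Then $M\le52m$. Let $X(p)$ be the averaged block with $p_0=0$ and $p_1=p$.

For $p\in\operatorname{Im}A$, concavity gives $P(X(p))\ge0$. Each coordinate of $X(p)$ depends on at most one bit of $p$, and the uniform distributions on $\operatorname{Im}A$ and on $e+\operatorname{Im}A$ agree on any $d$ bits. So $P(X(p))\ge0$ for some $p\in e+\operatorname{Im}A$.

Every labeling with $y_2=p$ has $\epsilon\le-m/10$. Take $\ell$ to be a large negative multiple of the Hamming distance from $y_2$ to $p$. □

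# Chapter 6. Comparison with lift-and-project relaxations

## 6.1 Equivalence when concavity is certified

Consider polynomials in $(x,h)$ on the affine space where $\sum_ax_{ia}=1$ and $\sum_ah_{ia}=0$ for all $i$. Call such a polynomial *$r$-certified* if it is a sum of terms
$$(\text{a monomial in }x)\times(\text{the square of a polynomial in }x,h),$$
each of degree at most $r$. Sums and products of certified polynomials are certified.

Define $\epsilon^*_{d,r}$ like $\epsilon^*_d$, but require $-\nabla^2P(x)[h,h]$ to be $r$-certified. For fixed $d$ and $r$ this is a semidefinite constraint of polynomial size.

**Theorem 6.1.1 (mutual simulation).** *There is a function $r_0(d)$ such that, for all $d\ge2c$ and $r\ge c$,*
$$\epsilon^*_{LAS(r)}\le\epsilon^*_{d,r}\qquad\text{and}\qquad\epsilon^*_{d,\,2r+r_0(d)}\le\epsilon^*_{LAS(r)}+Cc^4M/d^2 .$$

In the second inequality the degree of the objective does not grow with the level being matched. The first inequality is an instance of the Jensen argument of Helton–Nie [26] and Lasserre [27].

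*Proof.* **First inequality.** Let $P$ have an $r$-certificate, and let $\tilde E$ have level $r$. Put $\bar x=\tilde Ex\in\Omega_s$. On $\Omega_d$, Taylor's formula with $h=x-\bar x$ reads
$$\epsilon(x)=P(\bar x)+\nabla P(\bar x)\cdot h+\int_0^1(1-\tau)\,\nabla^2P(\bar x+\tau h)[h,h]\,d\tau .$$
Each coordinate of $\bar x+\tau h$ is a nonnegative function of one binary variable. On $\Omega_d$ it is therefore the square of an affine function. So the negative of the integrand is a sum of squares of polynomials of degree at most $r$. Applying $\tilde E$ gives $\tilde E\epsilon\le P(\bar x)$.

**Second inequality.** Normalize as in Theorem 4.2.1. Take any $t'>\epsilon^*_{LAS(r)}$ and use (4.2.3) with $t=\min(t',M)$. We certify the factors in (4.2.4), starting with $u$.

Let $p$ have degree at most $r$, with at most one variable per node in each monomial. Let $E_x$ denote expectation over labels drawn independently from $x$. Then
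$$E_x[p^2]=\sum_{|S|\le r}2^{-|S|}\sum_{z,z'\in[k]^S}x_zx_{z'}\Big(\prod_{i\in S}(\partial_{iz_i}-\partial_{iz'_i})\,p(x)\Big)^2 .$$
To see this, apply at each node the identity
$$E[FG]=E[F]\,E[G]+\tfrac12\sum_{a,b}x_{ia}x_{ib}\,(F(a)-F(b))(G(a)-G(b)).$$
Every term in the expansion of $E_x[p^2]$ has degree at most $2r$. Since $t'-\epsilon$ is a sum of such squares $p^2$ on $\Omega_d$, the polynomial $t'-\epsilon(x)$ is $2r$-certified. The polynomial $M-\epsilon(x)$ is a nonnegative combination of the $x_{ia}$ and the $x_z$. So $t-\epsilon(x)$ is $2r$-certified in both cases.

Extend $\pi$ to a linear map with nonnegative coefficients, and write
$$u=\big(t-\epsilon(\pi x)\big)+\big(\epsilon(\pi x)-\epsilon'(x)\big)+\sum_{S,z}\theta_S(z)\,x_z\sum_{z'\ne z}x_{z'} .$$
By (4.2.1), the middle term is a nonnegative combination of the $x_z$. Hence $u$ is $2r$-certified.

The other factors have certificates of degree at most $2c$:

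- $N-u=(N-t-\sum_iw_i)+\sum_{i,a}(\theta'_{ia}+w_i)x_{ia}+\sum_{S,z}\theta_S(z)x_z^2$;
- $N-v=(N-2c\sum_iw_i)+2c\sum_iw_i\|x_i\|^2$;
- $v$ and the two expressions in (4.2.2) are certified by the identity $1-\prod_{j\in U}\|x_j\|^2=\sum_{z\ne z'\in[k]^U}x_zx_{z'}$.

Insert the representations (4.1.1) into (4.2.4), and absorb even powers of $u$ into the squares. Each term then uses the certificate of $u$ at most once. The degree of all remaining factors is bounded in terms of $d$. Letting $t'$ decrease to $\epsilon^*_{LAS(r)}$ finishes the proof. □

## 6.2 Separation at degree four

Without certificates, the first inequality fails already for quartics. The polynomial below is written down directly from the instance and takes no bound $t$ as a parameter.

**Theorem 6.2.1 (quartics beat linearly many levels).** *For every $\eta>0$ there are $\gamma>0$ and binary pairwise MRFs of bounded degree, with arbitrarily many nodes $n$ and with $M>0$, such that*
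$$0\le\epsilon^*\le\epsilon^*_4\le5\eta\,\epsilon^*_{LAS(\lfloor\gamma n\rfloor)}\qquad\text{and}\qquad\epsilon^*_{LAS(\lfloor\gamma n\rfloor)}\ge\gamma M .$$

We use two published results.

- [15, 16] Fix $\Delta$. Draw $\Delta n_0$ equations $x_ix_jx_l=\sigma_S$ on $n_0$ variables in $\{\pm1\}$, with uniformly random triples $S=\{i,j,l\}$ and signs. With probability $1-o(1)$, some pseudo-expectation of level $\Omega_\Delta(n_0)$ satisfies all of them.
- [28, Lemma 3.3] Let $H$ be symmetric with zero diagonal and absolute row sums at most $D$. Suppose $|1_U^{\mathsf T}H1_V|\le\beta\sqrt{|U||V|}$ for all disjoint $U,V$, where $\beta\le D$. Then $\|H\|=O(\beta(1+\log(D/\beta)))$.

*Proof.* We use coordinates in $[-1,1]$. Draw the equations with $\Delta$ large, and delete those containing a variable that occurs more than $6\Delta$ times. With probability at least $1/2$, there remain $m\ge\Delta n_0/2$ equations. Let $F(x)=\sum_S\sigma_Sx_ix_jx_l$. By Hoeffding's inequality and a union bound, $\max F=O(\sqrt\Delta\,n_0)$ with high probability.

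**Step 1: the Hessian of $F$ is small everywhere.** The Hessian $H(x)$ is linear in $x$, so it suffices to bound it at vertices. Its absolute row sums are at most $12\Delta$. Fix a small $\zeta>0$, and let $U,V$ be disjoint with $|U|\le|V|$. We check the hypothesis of the lemma with $\beta=12\zeta\Delta$.

- If $|U|\le\zeta^2|V|$, it follows from the row sums.
- Suppose instead that $|U|>\zeta^2|V|$ and $|V|\le\zeta^2n_0/100$. The probability that some set of $j$ variables contains two or more variables from each of at least $\zeta^2\Delta j$ equations is at most
$$\Big[\frac{en_0}{j}\Big(\frac{3ej}{\zeta^2n_0}\Big)^{\zeta^2\Delta}\Big]^j .$$
For large $\Delta$, the sum over $j\le\zeta^2n_0/50$ is $o(1)$. So $|1_U^{\mathsf T}H1_V|\le4\zeta^2\Delta|V|\le\beta\sqrt{|U||V|}$.
- In the remaining case both sets have size at least $\zeta^4n_0/100$. Hoeffding's inequality and a union bound over $(x,U,V)$ give $|1_U^{\mathsf T}H1_V|=O(\sqrt\Delta\,n_0)$. This suffices for large $\Delta$.

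Choosing $\zeta$ small and then $\Delta$ large gives $\|H(x)\|\le\eta\Delta/2$ on the cube. Hence
$$F_1=F+\frac{\eta\Delta}{4}\sum_i(1-x_i^2)$$
is concave, and $F_1\le\eta m$ for large $\Delta$.

**Step 2: the pairwise MRF.** Add two spins $y,z$ for each equation. Put $s=x_i+x_j+x_l$, $w=2y+z$ and $\delta=s-w$, omitting the index $S$. Define
$$\epsilon=\sum_S(\sigma_Sz-\Lambda\delta^2),$$
with a constant $\Lambda$ chosen below.

Setting $y=\operatorname{sign}(s)$ and $z=x_ix_jx_l$ makes $\delta=0$ and $\epsilon=F$. So $\epsilon^*\ge0$. This substitution has degree 3, so the Lasserre bound is at least $m$ at a level linear in $n=n_0+2m$. Also $M=O(\Lambda m)$.

**Step 3: the quartic.** Let $p(s)=(s^3-7s)/6$. On labelings, $p(s)=x_ix_jx_l$ and $p(w)=z$. Put $B=9/(4\eta)$ and
$$R_S=\sigma_S\big(p(w)-p(s)\big)-\Lambda\delta^2+(B\delta^2+\eta)(3-x_i^2-x_j^2-x_l^2).$$
Then $P=F_1+\sum_SR_S$ has degree 4 and equals $\epsilon$ on labelings.

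The second derivative of $p(w)-p(s)$ is $-\delta\dot s^2-2w\dot s\dot\delta+w\dot\delta^2$. With $h=(\dot x_i^2+\dot x_j^2+\dot x_l^2)^{1/2}$ we obtain
$$\ddot R_S\le\big(3|\delta|-2B\delta^2-2\eta\big)h^2+(11+14B|\delta|)\,h|\dot\delta|+(3+6B-2\Lambda)\dot\delta^2 .$$
Since $B\delta^2+\eta\ge3|\delta|$, the coefficient of $h^2$ is at most $-\eta$. Since $|\delta|\le6$, the whole expression is nonpositive once $\Lambda$ is large in terms of $\eta$. For such $\Lambda$ we also have
$$R_S\le4|\delta|-(\Lambda-3B)\delta^2+3\eta\le4\eta .$$
So $P$ is concave and $P\le5\eta m$. □

# Chapter 7. Synthesis and Conclusion

## 7.1 Summary

Allowing reparameterizations of higher degree turns convexification of the objective into a convergent hierarchy. For bounded clique size, degree $\Theta(1/\sqrt\delta)$ is necessary and sufficient for an additive gap of $\delta M$, whatever the size of the model. Table 7.1 compares the two strategies.

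| relaxation | variables | worst-case gap | polynomial-size SDP for the bound |
|---|---|---|---|
| concave quadratic | $nk$ | $\Omega(M)$ | yes |
| concave, degree $d$ | $nk$ | $\Theta(M/d^2)$ | no for large $d$, unless P = NP |
| certified concave, degree $d$ | $nk$ | Lasserre gap, up to $O(M/d^2)$ and a change of level | for fixed $d$ and $r$ |
| Lasserre, level $r\le\gamma n$ | $(nk)^{O(r)}$ | $\Omega(M)$ | for fixed $r$ |

*Table 7.1: Relaxations of pairwise MRFs.*

Compact convex programs with nearly tight values therefore always exist. The difficulty of bounding the MAP value lies in verifying that their objectives are concave.

## 7.2 Open questions

Quadratics give the SDP bound, and quartics can beat linearly many Lasserre levels. We do not know what cubics can do for pairwise MRFs.

We have not optimized the factor $c^4$, and our proof gives no explicit bound on $r_0(d)$.

Finally, our polynomials are concave on $\Omega_s$, whereas the CQP objective is concave everywhere. Does the rate $1/d^2$ survive that stronger requirement?
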